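# Uniqueness of the Limiting Probability Distribution of a Transition Probability Tensor Beyond 1-Norm Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P$ be a transition probability tensor of order $m\ge3$. Li and Ng proved that $\mathcal Px^{m-1}=x$ has only one probability solution when the overlap $\delta_m$ of the columns of $\mathcal P$ exceeds $(m-2)/(m-1)$. We give a more general uniqueness criterion, which also contains their third order condition and that of Fasino and Tudisco. The gain comes from comparing columns up to a factor $R$ and an additive error $\varepsilon<1/(m-1)$. This comparison allows zero entries and does not involve the dimension. It leads to explicit thresholds, expressed through a Galton–Watson tree, below which the power iteration converges geometrically from every initial distribution. For every $m$ and every such $\varepsilon$, the threshold is optimal for $\delta_m$ in an interval immediately below $(m-2)/(m-1)$. For even $m$ we also find the optimal value of $R$ below which no assumption on $\delta_m$ is needed. The cases of equality are left open.

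## 1. Introduction.

### 1.1. Higher-order Markov Chains.

Let $\langle n\rangle=\{1,\dots,n\}$, $m\ge3$ and $d=m-1$. A Markov chain on $\langle n\rangle$ with memory $d$ is described by a transition probability tensor $\mathcal P=(p_{i,J})$, where $J=(i_2,\dots,i_m)$ lists the previous states and

$$p_{i,J}\ge0,\qquad \sum_{i=1}^n p_{i,J}=1 .$$

We call the vector $p_J=(p_{i,J})_i$ a column of $\mathcal P$. For a vector $x$ and a set $S$ of states we write $x(S)=\sum_{i\in S}x_i$.

In the model of Li and Ng [10], a limiting probability distribution is a probability vector satisfying

$$x=\Phi(x),\qquad \Phi(x):=\mathcal Px^{m-1}=\sum_J p_J\,x_{i_2}\cdots x_{i_m}. \tag{1.1}$$

We call such a vector *stationary*. One always exists by Brouwer's theorem, and it is positive if $\mathcal P$ is irreducible [10, Theorem 2.2]. Uniqueness can fail even for positive tensors; see Chang and Zhang [2] and the discussion in [5, §3.1].

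### 1.2. Known Conditions.

Let $S$ run over the nonempty proper subsets of $\langle n\rangle$, with complement $S'$. The two quantities used in [10] are

$$\delta_m=\min_S\Big\{\min_Jp_J(S)+\min_Jp_J(S')\Big\}$$

and, for $m=3$,

$$\gamma=\min_S\Big\{\min_k\Big(\min_{j\in S}p_{jk}(S')+\min_{j\in S'}p_{jk}(S)\Big)+\min_j\Big(\min_{k\in S}p_{jk}(S')+\min_{k\in S'}p_{jk}(S)\Big)\Big\}.$$

**Theorem 1.1** (Li and Ng [10, Theorems 2.3 and 2.4]). *The stationary vector is unique if $m=3$ and $\gamma>1$, or if $\delta_m>\frac{m-2}{m-1}$.*

Put $\tau=1-\delta_m=\max_{S,J,J'}[p_J(S)-p_{J'}(S)]$. Let $\bar p_J$ be the average of $p_J$ over all permutations of $J$; this averaging does not change $\Phi$. Define

$$\mathcal T=d\max_{S,\,j,\,j',\,I\in\langle n\rangle^{d-1}}\big[\bar p_{(j,I)}(S)-\bar p_{(j',I)}(S)\big]. \tag{1.2}$$

For $m=3$ this is the coefficient of Fasino and Tudisco [5]. They proved that it is the exact Lipschitz constant of $\Phi$ in the 1-norm, so $\mathcal T<1$ is the best condition that contraction in this norm can give. It covers the condition $p_{ijk}>1/(2n)$ of Hu and Qi [8]. It also covers the Hilbert metric condition of Gautier and Tudisco [6], since the Dobrushin coefficient of a stochastic matrix is at most its Birkhoff ratio. In information theory, the method of [3, 12] replaces $\tau$ in the condition $d\tau<1$ by a contraction coefficient for relative entropy.

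To include $\gamma$, let $\omega$ be the positive part of the quantity (1.2) with the maximum restricted to $j\in S$ and $j'\notin S$. Then

$$\omega\le\mathcal T\le d\tau,\qquad\text{and}\qquad \omega\le(2-\gamma)_+\ \text{ if } m=3. \tag{1.3}$$

For the last inequality, write $p_{jk}(S)-p_{j'k}(S)=1-p_{jk}(S')-p_{j'k}(S)$, do the same in the other index, and add.

### 1.3. The Problem.

The constant $(m-2)/(m-1)$ cannot be lowered without further information. For example, take $n=2$ and $\Phi(x)_1=\alpha x_1^d+1-\alpha$. This tensor has $\tau=\alpha$, and it has two stationary vectors as soon as $\alpha>1/d$. Here state 2 has probability $\alpha$ after some histories and probability zero after another.

We therefore distinguish differences of this kind from differences by a bounded factor. For $R\ge1$ and $\varepsilon\ge0$, consider the condition

$$p_J(S)\le R\,p_{J'}(S)+\varepsilon\qquad\text{for all }S,J,J'. \tag{1.4}$$

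For a given $R$, the least possible $\varepsilon$ is $\max_{J,J'}\sum_i(p_{i,J}-Rp_{i,J'})_+$, so no enumeration of subsets is needed. The condition $\delta_m>(m-2)/(m-1)$ is exactly the case $R=1$, $\varepsilon<1/d$. Our problem is to determine how far uniqueness extends when $R>1$.

### 1.4. The Outline.

We construct a coefficient $\theta(\lambda)\le\lambda$ such that $\theta(\omega)<1$ gives uniqueness and $\theta(\mathcal T)<1$ gives global geometric convergence. It has the following consequences.

* For a positive tensor of order 3 satisfying (1.4) with $R>5$ and $\varepsilon=0$, the conditions $\gamma>1$ and $\mathcal T<1$ can both be relaxed by $2\delta_3/(\sqrt{R-1}-2)$. The factor 2 in the numerator is optimal.
* For every order, every finite $R$ and every $\varepsilon<1/d$, the constant $(m-2)/(m-1)$ can be strictly lowered under (1.4). The new threshold is optimal under an explicit side condition, which holds for all sufficiently large $R$.
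* If $\varepsilon<1/d$ and $R$ is below an explicit value, no assumption on $\delta_m$ is needed. This value is optimal when $m$ is even.

Several ingredients come from earlier work. Condition (1.4) is known as local differential privacy. The comparison of pairs of distributions by convex order is due to Blackwell [1], and was applied to privacy in [9]. Lemma 2.3(i) below is a form of an inequality of Nuradha, George and Hirche [11, Theorem 1]. For two states, even $m$ and $\varepsilon=0$, our value of $R$ is the noise threshold of Hajek and Weller [7] and Evans and Schulman [4]. Our counterexamples build on von Neumann's noisy majority rule [15] and on the use of a third, neutral symbol as in Tan, Ho and Chuang [14], whose noise level $1/6$ corresponds to $R=10$ in Remark 3.

Section 2 proves the uniqueness and optimality theorems. Section 3 treats the iteration, Section 4 gives examples, and Section 5 states what remains open.

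## 2. The Main Results.

### 2.1. A New Coefficient.

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. For an integrable random variable $U$ we put $h_U(t)=E(U-t)_+$.

Fix $0\le\varepsilon<1/d$ and $0<q\le1-\varepsilon$. Grow a random tree in which each vertex, independently,

* has $d$ children with probability $\varepsilon$;
* is a leaf marked $+1$, $-1$ or $0$ with probabilities $q/2$, $q/2$ and $1-\varepsilon-q$, respectively.

The expected number of leaves at depth $k$ is $(1-\varepsilon)(d\varepsilon)^k$, so the tree has finite expected size. Let $\xi=\xi_q$ be the sum of the marks, and let $W=W_q$ be the sum of $d$ independent copies of $\xi$. Both variables are symmetric, integrable and integer-valued. Conditioning on the root gives

$$h_\xi(t)=\varepsilon h_W(t)+\tfrac q2(1-t)_+\quad(t\ge0),\qquad E|\xi|=\varepsilon E|W|+q. \tag{2.1}$$

The total number $N$ of leaves contributing to $W$ has a law independent of $q$. By the Fuss–Catalan count of $d$-ary trees,

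$$\Pr\big(N=(d-1)k+1\big)=\frac{1}{(d-1)k+1}\binom{dk}{k}\varepsilon^{k-1}(1-\varepsilon)^{(d-1)k+1},\qquad k\ge1. \tag{2.2}$$

For $a\in\mathbb R^d$ let $M(a)=E|\sum_k\sigma_ka_k|$. For $\lambda\ge0$ and a symmetric integrable $\zeta$, with independent copies $\zeta_1,\dots,\zeta_d$, let

$$C_\lambda(\zeta)=E\min\Big\{\frac\lambda d\sum_{k=1}^d|\zeta_k|,\ \tau M(\zeta_1,\dots,\zeta_d)\Big\}.$$

**Definition 2.1.** *A triple $(R,\varepsilon,q)$ with $R\ge1$, $0\le\varepsilon<1/d$ and $0<q\le1-\varepsilon$ is admissible for $\mathcal P$ if (1.4) holds and*

$$(R-1)\,E(W_q-1)_+<1 .$$

*We denote by $\theta(\lambda)$ the infimum of $\lambda$ and of the ratios $C_\lambda(\xi_q)/E|\xi_q|$ over all admissible triples.*

The function $\theta$ is nondecreasing, and $\theta(\lambda)\le\lambda$.

### 2.2. Theoretical Analysis.

For integrable $U,V$ of mean zero, the following are equivalent [13, §3.A]:

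* $h_U\le h_V$ on $\mathbb R$;
* $E\phi(U)\le E\phi(V)$ for every convex $\phi$;
* $U$ and $V$ can be coupled so that $E[V\mid U]=U$.

We then write $U\preceq V$. The expectation of a separately convex function of independent variables cannot decrease when they are replaced by larger ones in this order. Since $h_U(-t)=t+h_{-U}(t)$, for symmetric $V$ the relation $U\preceq V$ is equivalent to $\max\{h_U,h_{-U}\}\le h_V$ on $[0,\infty)$.

Given probability vectors $x,y$ on a finite set, let $X$ have law $(x+y)/2$ and put

$$s=s(x,y)=\frac{x_X-y_X}{x_X+y_X}.$$

Then $|s|\le1$, $Es=0$, $E|s|=\frac12\|x-y\|_1$, and

$$h_s(t)=\tfrac12\sum_i\big(x_i-y_i-t(x_i+y_i)\big)_+=\tfrac12\max_S\big[x(S)-y(S)-t\big(x(S)+y(S)\big)\big], \tag{2.3}$$

where the maximum is over all subsets.

The function $\max\{h_s,h_{-s}\}$ is convex and piecewise linear. It equals $-t$ for $t\le-1$ and $0$ for $t\ge1$. Hence it is $h_{s^*}$ for a finitely valued random variable $s^*$ in $[-1,1]$, which is symmetric because $h_{s^*}(-t)=t+h_{s^*}(t)$. By construction,

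$$s\preceq s^*,\qquad E|s^*|=E|s|,\qquad s^*\preceq\zeta\ \text{ for every symmetric }\zeta\succeq s. \tag{2.4}$$

The first lemma turns products of distributions into sums of random variables.

**Lemma 2.2.** *Let $\zeta,\zeta'$ be independent, symmetric and integrable. If $s(x,y)\preceq\zeta$ and $s(x',y')\preceq\zeta'$, then $s(x\otimes x',y\otimes y')\preceq\zeta+\zeta'$.*

*Proof.* Take $s_1=s(x,y)$ and $s_2=s(x',y')$ independent. By (2.3), the function $h$ of the product pair is

$$h(t)=E\big(s_1+s_2-t(1+s_1s_2)\big)_+ .$$

It vanishes for $t\ge1$, so let $0\le t\le1$. The integrand is separately convex, and we obtain an upper bound by replacing $s_1,s_2$ with $s_1^*,s_2^*$.

Condition on the absolute values of these two variables, and call them $a\ge b$. If the variable of size $a$ is negative, the expression in parentheses is $-a-b-t(1+ab)$ or $b-a-t(1-ab)$, and neither is positive. The conditional expectation is therefore

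$$\frac14\sum_\pm\big(a-t\pm b(1-ta)\big)_+\le\frac14\sum_\pm(a-t\pm b)_+ ,$$

where we used convexity and $0\le1-ta\le1$. Thus $h(t)\le h_{s_1^*+s_2^*}(t)\le h_{\zeta+\zeta'}(t)$ for $t\ge0$. Exchanging $(x,x')$ with $(y,y')$ gives the bound for the opposite sign. ∎

Next we estimate one application of $\Phi$.

**Lemma 2.3.** *Let $s(x,y)\preceq\zeta$, where $\zeta$ is symmetric and integrable. Put $H=h_{\zeta_1+\dots+\zeta_d}$ and $s'=s(\Phi(x),\Phi(y))$.*

*(i) If (1.4) holds, $t\ge0$ and $(R-1)H(t)\le t$, then $h_{\pm s'}(t)\le\varepsilon H(t)$.*

*(ii) We have $E|s'|\le C_{\mathcal T}(\zeta)$. If $x$ and $y$ are stationary, then $E|s'|\le C_\omega(\zeta)$.*

*Proof.* (i) The variable $\hat s=s(x^{\otimes d},y^{\otimes d})$ is a function of a random multi-index $J$, and $h_{\hat s}\le H$ by Lemma 2.2. Fix $S$, and let $l$ and $u$ be the minimum and maximum of $p_J(S)$ over $J$. The term belonging to $S$ in formula (2.3) for $h_{s'}(t)$ is

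$$E\big[p_J(S)(\hat s-t)\big]\le u\,h_{\hat s}(t)-l\big(h_{\hat s}(t)+t\big)\le(u-l)H(t)-lt .$$

By (1.4), this is at most $\varepsilon H(t)+l\big((R-1)H(t)-t\big)\le\varepsilon H(t)$. Exchanging $x$ and $y$ treats $-s'$.

(ii) Let $S=\{i:\Phi(x)_i>\Phi(y)_i\}$. Take $\lambda=\mathcal T$ in general, and $\lambda=\omega$ in the stationary case. By (2.4) we can couple $X$ and $s^*$ so that $E[s^*\mid X]=s$. Then

$$x_i=E\big[1_{X=i}(1+s^*)\big],\qquad y_i=E\big[1_{X=i}(1-s^*)\big].$$

Take $d$ independent copies $(X_k,s_k^*)$ and set

$$f(s_1^*,\dots,s_d^*)=E\big[\bar p_{(X_1,\dots,X_d)}(S)\,\big|\,s_1^*,\dots,s_d^*\big].$$

It follows that

$$E|s'|=\Phi(x)(S)-\Phi(y)(S)=E\Big[f(s_1^*,\dots,s_d^*)\Big(\prod_k(1+s_k^*)-\prod_k(1-s_k^*)\Big)\Big].$$

Conditionally on $|s_k^*|=a_k$ for all $k$, the last expectation equals $G(a)-G(-a)$, where

$$G(b)=E\Big[f(\sigma_1a_1,\dots,\sigma_da_d)\prod_k(1+\sigma_kb_k)\Big],\qquad b\in[-1,1]^d .$$

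We need two estimates for $G$.

First, $G(b)$ is the mean of $f$ when the signs are independent with means $b_k$. The oscillation of $f$ is at most $\tau$. By Lemma 2.2, the sign distributions with means $b$ and $-b$ have total variation distance at most $M(b)$. Hence

$$G(b)-G(-b)\le\tau M(b). \tag{2.5}$$

Second, $2\,\partial G/\partial b_k$ is an average of differences $f(\dots,a_k,\dots)-f(\dots,-a_k,\dots)$. These vanish if $a_k=0$. Otherwise they are averages of $\bar p_{(j,I)}(S)-\bar p_{(j',I)}(S)$, where $j$ has the law of $X$ given $s^*=a_k$ and $j'$ has the law of $X$ given $s^*=-a_k$. For $\lambda=\mathcal T$ this proves

$$\partial G/\partial b_k\le\lambda/(2d). \tag{2.6}$$

If $x,y$ are stationary, then $X\in S$ exactly when $s>0$. The equality $E|s^*|=E\big|E[s^*\mid X]\big|$ shows that, given $X$, the variable $s^*$ cannot take both signs. Consequently $j\in S$ and $j'\notin S$ almost surely, and (2.6) holds with $\lambda=\omega$.

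For $0\le b\le a$, pass from $-a$ to $-b$, then to $b$, and then to $a$. By (2.5) and (2.6),

$$G(a)-G(-a)\le\frac\lambda d\|a-b\|_1+\tau M(b).$$

For any $a\in\mathbb R^d$, let $\Psi(a)$ be the infimum of the right-hand side over all $b\in\mathbb R^d$. When $a\ge0$ the infimum can be restricted to $0\le b\le a$, because $M$ is nondecreasing in each $|b_k|$. The function $\Psi$ is convex, being an infimal convolution of convex functions, and it is even in each coordinate. Therefore

$$E|s'|\le E\Psi(s_1^*,\dots,s_d^*)\le E\Psi(\zeta_1,\dots,\zeta_d)\le C_\lambda(\zeta).$$

The last step uses the choices $b=0$ and $b=a$. ∎

The tree is chosen so that these two estimates can be iterated.

**Lemma 2.4.** *If $\theta(\mathcal T)<1$, there is $\rho<1$ such that*

$$\|\Phi^k(x)-\Phi^k(y)\|_1\le2\rho^k,\qquad k=1,2,\dots, \tag{2.7}$$

*for all probability vectors $x,y$. If $\theta(\omega)<1$, the same conclusion holds for all stationary $x,y$.*

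*Proof.* Let $\lambda$ be $\mathcal T$ or $\omega$, as appropriate. Lemma 2.3(ii) with $\zeta=s^*$ gives $E|s'|\le\lambda E|s|$, which settles the case $\lambda<1$. Otherwise there is an admissible triple with $C_\lambda(\xi)<E|\xi|$. By continuity, choose $t_0\in(0,1)$ with $(R-1)h_W(t_0)<t_0$.

For $d\varepsilon<\rho\le1$, let $\zeta^\rho$ be the sum of the marks of the tree, with weight $\rho^{-k-1}$ at depth $k$. This variable is symmetric and integrable. By dominated convergence, $\zeta^\rho\to\xi$ in $L^1$ as $\rho\uparrow1$. Let $H_\rho$ be the function $h$ of the sum of $d$ independent copies of $\zeta^\rho$. Conditioning on the root gives

$$h_{\rho\zeta^\rho}(t)=\varepsilon H_\rho(t)+\tfrac q2(1-t)_+,\qquad t\ge0. \tag{2.8}$$

Let $L_\rho$ be the affine function with $L_\rho(0)=\frac12C_\lambda(\zeta^\rho)$ and $L_\rho(t_0)=\varepsilon H_\rho(t_0)$. We have $L_1<h_\xi$ at $0$ by assumption, and at $t_0$ by (2.1). Since $\xi$ is integer-valued, $h_\xi$ is affine on $[0,1]$. Thus $L_1<h_\xi$ throughout $[0,t_0]$. All these functions converge uniformly on $[0,t_0]$ as $\rho\uparrow1$, so we can fix $\rho<1$ with

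$$L_\rho\le h_{\rho\zeta^\rho}\ \text{ on }[0,t_0],\qquad (R-1)H_\rho(t_0)\le t_0. \tag{2.9}$$

Write $\zeta=\zeta^\rho$. Suppose that $s(x,y)\preceq c\zeta$ for some $c>0$, and let $h$ be either of the convex functions $h_{\pm s'/c}$. For $t\ge t_0$ we have $(R-1)H_\rho(t)\le t$, so Lemma 2.3(i), applied to $c\zeta$ at the point $ct$, gives $h(t)\le\varepsilon H_\rho(t)$. Lemma 2.3(ii) gives $h(0)\le L_\rho(0)$. By convexity, $h\le L_\rho$ on $[0,t_0]$. Now (2.8) and (2.9) yield $h\le h_{\rho\zeta}$ on $[0,\infty)$. We have proved that

$$s(x,y)\preceq c\zeta\quad\Longrightarrow\quad s(\Phi(x),\Phi(y))\preceq\rho c\zeta .$$

Every mean zero variable in $[-1,1]$ is $\preceq\sigma_1$, and $\sigma_1\preceq\zeta/E|\zeta|$ by Jensen's inequality. Induction therefore gives $s(\Phi^k(x),\Phi^k(y))\preceq\rho^k\zeta/E|\zeta|$. Taking the expected absolute value proves (2.7). ∎

### 2.3. Uniqueness.

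We begin with order 3, where the improvement has a closed form.

**Theorem 2.5.** *Let $\mathcal P$ be a positive transition probability tensor of order 3, and let $R=\max p_{ijk}/p_{ij'k'}$ over all indices. The stationary vector is unique if $R\le5$, or if $R>5$ and*

$$\min\{2-\gamma,\ \mathcal T\}<1+g,\qquad\text{where}\quad g=\frac{2\delta_3}{\sqrt{R-1}-2}.$$

*Proof.* Take $\varepsilon=0$. Then $\xi\in\{-1,0,1\}$, $E|\xi|=q$ and $E(W-1)_+=q^2/4$. Hence $(R,0,q)$ is admissible whenever $0<q<q_0:=\min\{1,2/\sqrt{R-1}\}$. Separating the cases where one or both of $\xi_1,\xi_2$ are nonzero gives $C_\lambda(\xi)\le q(1-q)\lambda+q^2\tau$. Letting $q\uparrow q_0$, we obtain

$$\theta(\lambda)\le(1-q_0)\lambda+q_0(1-\delta_3). \tag{2.10}$$

If $R\le5$, the right-hand side is $1-\delta_3<1$. If $R>5$, it is less than 1 exactly when $\lambda<1+g$. By (1.3), $\theta(\omega)<1$ in both cases. Letting $k\to\infty$ in (2.7) shows that any two stationary vectors coincide. ∎

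For general order, fix $0\le\varepsilon<1/d$ and define

$$\alpha_q=\varepsilon+\frac{q}{E|W_q|},\qquad R_q=1+\frac1{E(W_q-1)_+},\qquad 0<q\le1-\varepsilon. \tag{2.11}$$

These numbers depend only on $m$, $\varepsilon$ and $q$.

**Lemma 2.6.** *Both functions in (2.11) are continuous in $q$. The function $\alpha_q$ is strictly increasing and $R_q$ is nonincreasing. As $q\downarrow0$, we have $\alpha_q\downarrow1/d$ and $R_q\to\infty$.*

*Proof.* Let $q<q'$. We obtain $W_q$ from $W_{q'}$ by keeping each mark with probability $q/q'$ and replacing it by zero otherwise. In this coupling,

$$E[W_{q'}\mid W_q]=W_q,\qquad E[W_q\mid W_{q'},N]=(q/q')W_{q'}.$$

By Jensen's inequality, $E(W_q-1)_+$ is nondecreasing and $E[|W_q|\mid N]/q$ is nonincreasing in $q$. The latter is a polynomial in $q$. Its value is $N/(1-\varepsilon)$ at $q=0$ and is smaller at $q=1-\varepsilon$, because $N\ge2$. So it is strictly decreasing. Continuity and the limits follow by dominated convergence, since $|W_q|\le N$ and $EN=d(1-\varepsilon)/(1-d\varepsilon)$. ∎

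**Theorem 2.7.** *Let $\mathcal P$ be a transition probability tensor of order $m\ge3$ and any dimension. If $\theta(\omega)<1$, its stationary vector is unique.*

*In particular, suppose that (1.4) holds with $0\le\varepsilon<1/(m-1)$. Each of the following conditions implies $\theta(\mathcal T)<1$, and hence uniqueness:*

*(a) $\delta_m\ge1-\alpha_q$ and $R<R_q$ for some $0<q<1-\varepsilon$;*

*(b) $R<R_{1-\varepsilon}$.*

*Proof.* The first assertion follows from Lemma 2.4. For the others, note that $C_\lambda(\xi_r)\le\tau E|W_r|$ for every $\lambda$. By (2.1), it is enough to find $r\in(0,1-\varepsilon]$ with $R<R_r$ and $\tau<\alpha_r$.

In case (a), Lemma 2.6 allows us to take $r$ slightly larger than $q$.

In case (b), take $r=1-\varepsilon$ and put $\kappa=(R-1)/(R+1)$. If $l$ and $u$ are the extreme values of $p_J(S)$, then (1.4) for $S$ and $S'$ gives

$$u\le Rl+\varepsilon,\qquad 1-l\le R(1-u)+\varepsilon .$$

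Adding these inequalities yields $\tau\le\varepsilon+(1-\varepsilon)\kappa$. Since $W_r$ is symmetric and integer-valued,

$$E|W_r|=\Pr(W_r\ne0)+2E(W_r-1)_+ . \tag{2.12}$$

The assumption $R<R_r$ is equivalent to $\kappa\big(1+2E(W_r-1)_+\big)<1$. It follows that $\kappa E|W_r|<1$, and so $\tau<\alpha_r$. ∎

**Remark 1.** By (1.3) and $\theta(\omega)\le\omega$, Theorem 2.7 contains both parts of Theorem 1.1 and the condition $\mathcal T<1$. Moreover, for any finite $R$ and any $\varepsilon<1/d$, Lemma 2.6 gives a $q$ with $R<R_q$ and $1-\alpha_q<(m-2)/(m-1)$. The constant of Li and Ng is therefore strictly lowered on every such class.

**Remark 2.** For $\varepsilon=0$, condition (b) reads

$$R<\frac{\mu_m+1}{\mu_m-1},\qquad \mu_m=E|\sigma_1+\dots+\sigma_m|\sim\sqrt{2m/\pi}.$$

From the same information, through $\tau\le\kappa$, the condition on $\delta_m$ in Theorem 1.1 gives only $R<m/(m-2)$. For $m=4$ the permitted ratio rises from 2 to 5. For large $m$ the permitted value of $R-1$ rises from about $2/m$ to about $\sqrt{2\pi/m}$.

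### 2.4. Optimality of the Thresholds.

**Theorem 2.8.** *Let $m\ge3$ and $0\le\varepsilon<1/(m-1)$.*

*(a) Suppose that $0<q<1-\varepsilon$, $R>R_q$ and*

$$(R-1)(1-\alpha_q)\ge3(\alpha_q-\varepsilon). \tag{2.13}$$

*Then some positive transition probability tensor of order $m$ satisfies (1.4) and $\delta_m\ge1-\alpha_q$, and has at least two stationary vectors. For all sufficiently small $q$, condition (2.13) follows from $R>R_q$.*

*(b) If $m$ is even and $R>R_{1-\varepsilon}$, then some positive transition probability tensor of order $m$ satisfies (1.4) and has at least two stationary vectors.*

*Proof.* (a) The last sentence of (a) follows from Lemma 2.6. Put

$$\beta=\alpha_q-\varepsilon,\qquad l=\frac{\beta}{R-1},\qquad l_0=1-\varepsilon-\beta-2l .$$

Condition (2.13) says that $l_0\ge l$.

*Step 1: the tensor.* The states are the integers in $[-K,K]$, with unit vectors $e_i$. Let $Q_K$ be the following Markov kernel from $\mathbb Z$ to these states. With probability $1-1/K$ it moves to the nearest state, and with probability $1/K$ it chooses a state uniformly. For a multi-index $J$ whose entries have sum $\Sigma$, put

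$$p_J=\varepsilon\,Q_Ke_\Sigma+\beta\,e_{\operatorname{sgn}\Sigma}+l(e_1+e_{-1})+l_0e_0. \tag{2.14}$$

If $\varepsilon=0$ we take $K=1$. Otherwise $K$ will be chosen large. In both cases the tensor is positive and $\tau\le\varepsilon+\beta=\alpha_q$.

If $S$ misses $\{-1,0,1\}$, then $p_J(S)\le\varepsilon$. Otherwise the last two terms of (2.14) give $S$ a mass $v\ge l$ independent of $J$, and

$$v\le p_J(S)\le v+\beta+\varepsilon\le Rv+\varepsilon .$$

Thus (1.4) holds.

*Step 2: reduction to two variables.* Let $D=\{(a,b):a,b\ge0,\ a+b\le1-\varepsilon\}$, and let $x^{*d}$ denote the $d$-fold convolution of $x$. For $(a,b)\in D$, consider

$$x=\varepsilon Q_K(x^{*d})+ae_1+be_{-1}+(1-\varepsilon-a-b)e_0. \tag{2.15}$$

The right-hand side is a contraction on probability vectors, with constant $d\varepsilon$ in the 1-norm. So there is a unique solution $x_K(a,b)$, and it is continuous in $(a,b)$. With $\Sigma$ distributed as $x_K(a,b)^{*d}$, define $F_K:D\to D$ by

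$$F_K(a,b)=\big(l+\beta\Pr(\Sigma>0),\ l+\beta\Pr(\Sigma<0)\big).$$

If $F_K(a,b)=(a,b)$, then $x_K(a,b)$ is stationary for (2.14). Different fixed points give different vectors, because $F_K(a,b)$ is determined by $x_K(a,b)$.

The map $F_K$ commutes with the exchange of $a$ and $b$. It also preserves the partial order in which $a$ increases and $b$ decreases. Indeed, convolution and $Q_K$ preserve stochastic order, so this follows by iterating (2.15).

*Step 3: the untruncated map.* Let $x_\infty(a,b)$ be the law of the sum of the marks when the tree of Section 2.1 has probabilities $a,b$ in place of $q/2,q/2$. It solves (2.15) on $\mathbb Z$ with the identity in place of $Q_K$. Define $F_\infty$ accordingly. We have

$$(1-d\varepsilon)\|x_K-x_\infty\|_1\le\varepsilon\|Q_K(x_\infty^{*d})-x_\infty^{*d}\|_1\longrightarrow0,$$

so $F_K\to F_\infty$ pointwise. If $\varepsilon=0$, then $F_1=F_\infty$.

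By the intermediate value theorem, there is $r\in[2l,2l+\beta]$ with $r=2l+\beta\Pr(W_r\ne0)$. The point $(r/2,r/2)$ is then fixed by $F_\infty$. By (2.12),

$$\Delta:=\beta E|W_r|-r=2l\big[(R-1)E(W_r-1)_+-1\big]. \tag{2.16}$$

If $r<q$, the first expression is positive because $\alpha_r<\alpha_q$. If $r\ge q$, the second is positive because $R>R_q\ge R_r$. Hence $\Delta>0$.

Now take $(a,b)=\frac r2(1+\eta,1-\eta)$. The number $\nu$ of nonzero marks in the $d$ trees has finite mean, and its law does not depend on $\eta$. Given $\nu$, the probability of $\Sigma>0$ is

$$E\Big[1_{\sigma_1+\dots+\sigma_\nu>0}\prod_{i=1}^\nu(1+\eta\sigma_i)\Big].$$

Its derivative in $\eta$ is at most $\nu$ in absolute value, and equals $E(\sigma_1+\dots+\sigma_\nu)_+$ at $\eta=0$. Dominated convergence and symmetry give

$$F_\infty(a,b)-(a,b)=\tfrac12\eta\Delta\,(1,-1)+o(\eta).$$

*Step 4: two fixed points.* Fix a small $\eta>0$, so that $F_\infty$ strictly increases $a$ and strictly decreases $b$ at this point. The same is true of $F_K$ for large $K$, and for $K=1$ if $\varepsilon=0$. By monotonicity and continuity, the iterates of $F_K$ from this point converge to a fixed point $(\bar a,\bar b)$ with $\bar a\ge a>b\ge\bar b$. The point $(\bar b,\bar a)$ is a second fixed point. This proves (a).

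(b) Put $l=(1-\varepsilon)/(R+1)$ and $\beta=(R-1)l$, so that $l_0=0$. Take $K$ odd and use only the odd integers in $[-K,K]$ as states. Since $d$ is odd, $\Sigma$ is odd, and (2.14) defines a positive tensor on these states. Step 1 verifies (1.4), with $\{-1,1\}$ in place of $\{-1,0,1\}$.

Replace $D$ by the segment $a+b=1-\varepsilon$, which $F_K$ preserves because $\Sigma\ne0$. In Step 3 take $r=1-\varepsilon$. Then $W_r$ is odd, so (2.16) holds, and $\Delta>0$ because $R>R_r$. The rest of the argument is unchanged. ∎

**Remark 3.** For $m=3$ and $\varepsilon=0$ we have $\alpha_q=1/(2-q)$ and $R_q=1+4/q^2$. Condition (2.13) follows from $R>R_q$ whenever $q\le2/3$, that is, whenever $R_q\ge10$. The tensor (2.14) then has three states, entry ratio $R$ and $\delta_3=1-\alpha_q$. Both $2-\gamma$ and $\mathcal T$ are at most $2\alpha_q$, while $1+g\to2\alpha_q$ as $R\downarrow R_q$. Thus $g$ in Theorem 2.5 cannot be replaced by $cg$ for any constant $c>1$.

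## 3. The Iterative Method.

The algorithm of [10] starts from a probability vector $x_0$ and computes

$$x_k=\mathcal Px_{k-1}^{m-1},\qquad k=1,2,\dots \tag{3.1}$$

Under our conditions a single step may increase distances in the 1-norm. The iteration nevertheless converges geometrically.

**Theorem 3.1.** *Let $\mathcal P$ be a transition probability tensor with $\theta(\mathcal T)<1$, and let $\bar x$ be its unique stationary vector. There is $\rho<1$ such that, for every initial distribution,*

$$\|x_k-\bar x\|_1\le2\rho^k,\qquad k=1,2,\dots$$

*The hypothesis holds in cases (a) and (b) of Theorem 2.7. For a positive tensor of order 3, with $R$ and $g$ as in Theorem 2.5, it holds if $R\le5$, or if $R>5$ and $\mathcal T<1+g$.*

*Proof.* Apply Lemma 2.4 with $x=x_0$ and $y=\bar x$. The particular cases follow from Theorem 2.7 and (2.10). ∎

**Remark 4.** The rate constructed in Lemma 2.4 depends only on $m$, $\tau$, $\mathcal T$ and the chosen admissible triple. It does not depend on $n$.

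**Remark 5.** One cannot replace $\mathcal T$ by $\omega$ in Theorem 3.1. In Example 3 of [10], the map $\Phi$ exchanges the two coordinates, so (3.1) oscillates, yet the definitions give $\gamma=3$ and $\omega=0$. In particular, $\gamma>1$ ensures uniqueness but does not by itself ensure the convergence stated in [10, Theorem 3.1].

## 4. Numerical Examples.

### 4.1. A Positive Tensor of Order 3.

Let the slices $P(:,:,1)$, $P(:,:,2)$ and $P(:,:,3)$ be

$$\frac1{19}\begin{pmatrix}17&11&7\\1&7&5\\1&1&7\end{pmatrix},\qquad \frac1{19}\begin{pmatrix}11&1&1\\7&17&7\\1&1&11\end{pmatrix},\qquad \frac1{19}\begin{pmatrix}7&1&1\\5&7&1\\7&11&17\end{pmatrix}.$$

Here $\delta_3=3/19$, $\gamma=18/19$ and $\mathcal T=20/19$, so neither Theorem 1.1 nor the condition $\mathcal T<1$ applies. However, $R=17$ and $1+g=22/19>\mathcal T$. Theorems 2.5 and 3.1 give uniqueness and global geometric convergence.

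### 4.2. A Tensor of Order 4 with Zero Entries.

Let $m=4$ and $0<\varepsilon<1/3$. From (2.2), (2.12) and $\mu_{2k+1}=(2k+1)\binom{2k}k4^{-k}$, the optimal threshold is

$$R_{1-\varepsilon}=\frac{A+1}{A-1},\qquad A=E|W_{1-\varepsilon}|=\frac{1-\varepsilon}{\varepsilon}\sum_{k\ge1}\frac{(3k)!}{(k!)^3}\Big(\frac{\varepsilon(1-\varepsilon)^2}{4}\Big)^k .$$

For $\varepsilon=0.1$, the first five terms of the series add up to $0.180759\ldots$. The fifth term is below $0.002577$, and successive terms have ratio below $0.54675$. Hence $1.626<A<1.655$ and $4.05<R_{0.9}<4.2$.

Consequently, in every dimension, Theorem 3.1 applies to $0.1\,\mathcal Q+0.9\,\mathcal B$ for any transition probability tensors $\mathcal Q,\mathcal B$ of order 4 with $b_{i,J}\le4b_{i,J'}$ for all $i,J,J'$.

As an instance, take the states $\{-3,-1,1,3\}$. Let $[\Sigma]$ be the state nearest to $\Sigma=i_2+i_3+i_4$, and put

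$$p_J=0.1\,e_{[\Sigma]}+0.54\,e_{\operatorname{sgn}\Sigma}+0.18\,(e_1+e_{-1}).$$

This tensor has $\delta_4=0.36$, whereas Theorem 1.1 requires $\delta_4>2/3$. It also has $\omega=\mathcal T=1.92$. Its Birkhoff ratios equal 1, because changing one index can change the support of a column.

The relative entropy condition fails as well. Keeping two columns with opposite signs of $\Sigma$ and recording only the sign of the output gives a binary symmetric channel. Its contraction coefficient is $0.64^2>1/3$ (see [12]).

## 5. Concluding Remarks.

Comparing pairs of distributions in convex order extends the uniqueness theorems of Li and Ng to tensors for which $\Phi$ is not a contraction in the 1-norm. The gain requires (1.4) with some $\varepsilon<1/(m-1)$. For $\varepsilon>1/(m-1)$, the example of Section 1.3 shows that their constant cannot be lowered on the class (1.4).

We have not decided what happens at equality in the thresholds. Nor have we determined the optimal threshold when (2.13) fails, apart from the case in Theorem 2.8(b). The simplest open instance is $m=3$, $\varepsilon=0$, with no assumption on $\delta_3$. There Theorem 2.5 and Remark 3 place the critical entry ratio between 5 and 10.

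## References

[1] D. Blackwell, Equivalent comparisons of experiments, *Ann. Math. Statist.* 24 (1953).

[2] K. C. Chang and T. Zhang, On the uniqueness and non-uniqueness of the positive Z-eigenvector for transition probability tensors, *J. Math. Anal. Appl.* 408 (2013).

[3] W. Evans and L. Schulman, Signal propagation and noisy circuits, *IEEE Trans. Inform. Theory* 45 (1999).

[4] W. Evans and L. Schulman, On the maximum tolerable noise of k-input gates for reliable computation by formulas, *IEEE Trans. Inform. Theory* 49 (2003).

[5] D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order stochastic processes, *SIAM J. Math. Data Sci.* 2 (2020); arXiv:1907.04841.

[6] A. Gautier and F. Tudisco, The contractivity of cone-preserving multilinear mappings, *Nonlinearity* 32 (2019); arXiv:1808.04180.

[7] B. Hajek and T. Weller, On the maximum tolerable noise for reliable computation by formulas, *IEEE Trans. Inform. Theory* 37 (1991).

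[8] S. Hu and L. Qi, Convergence of a second order Markov chain, *Appl. Math. Comput.* 241 (2014); arXiv:1307.6919.

[9] P. Kairouz, S. Oh and P. Viswanath, The composition theorem for differential privacy, *IEEE Trans. Inform. Theory* 63 (2017).

[10] W. Li and M. K. Ng, On the limiting probability distribution of a transition probability tensor, *Linear Multilinear Algebra* 62 (2014), 362–385. Statement numbers refer to the preprint version.

[11] T. Nuradha, I. George and C. Hirche, Non-linear strong data-processing for quantum hockey-stick divergences, arXiv:2512.16778.

[12] Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, arXiv:1508.06025.

[13] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

[14] A. K. Tan, M. Ho and I. L. Chuang, Reliable computation by large-alphabet formulas in the presence of noise, arXiv:2306.13262.

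[15] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in *Automata Studies*, Princeton University Press, 1956.
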